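\documentclass[a4paper,leqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Metropolis algorithm with global flips on expanders]
{Metropolis algorithm with global spin flips for the Ising model on strong expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We add the proposal $x\to-x$ to the single-spin Metropolis algorithm for the
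zero-field ferromagnetic Ising model on a regular weighted graph with $N$ sites.
The interaction matrix has row sums one, and its nontrivial eigenvalues lie in
$[-\eps,\eps]$. Put $\beta_*=\log(1/\eps)/(2\eps)$. For every $\delta\in(0,1)$ and
every sufficiently small fixed $\eps$, we prove that the spectral gap is at least
of order $N^{-3/2}$ at all inverse temperatures $\beta\le(1-\delta)\beta_*$. This
range is asymptotically sharp: on some graphs of the same class the gap is
exponentially small for all $\beta\ge(1+\delta)\beta_*$. When $\beta$ lies between
a large constant and $(1-\delta)\beta_*$, we also show that the heat-bath dynamics
orders, and mixes up to a global sign, in time $O(\log N)$ from every initial
state. On random $d$-regular graphs with $d$ large, the results reach edge
couplings $(1/8-o(1))\log d/\sqrt d$, past the reconstruction threshold.
\end{abstract}

\maketitle

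\section{Introduction}

The Metropolis algorithm turns a symmetric proposal chain $K$ on a finite set into
a chain that is reversible for a given probability $\pi$, by accepting a proposed
move $x\to y$ with probability $\min(1,\pi(y)/\pi(x))$. If $K$ is local and $\pi$
has several peaks, the spectral gap can be exponentially small. When the peaks are
images of one another under a symmetry of $\pi$, a cheap remedy is to propose the
symmetry itself from time to time.

Bassetti and Leisen \cite{BL} put this remedy forward as a combination of small
world chains \cite{GK} and equi-energy jumps \cite{KZW}. For the mean field Ising
model they proved that global flips and permutations of the sites give a
polynomial gap at every temperature. Sharp results for that model modulo the flip
are in \cite{LLP,DLP}. These proofs use the fact that on the complete graph the
magnetization is a birth and death chain. On other graphs the flip may be the only
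symmetry, and the energy may have many local minima that no symmetry relates to
the ground states. It is then natural to ask how far the remedy goes.

In this paper we answer the question in terms of the spectrum of the graph. Let
\begin{equation}\label{pi}
\pi(x)=Z^{-1}\exp\Big\{\frac\beta2\sum_{i,j}W_{ij}x_ix_j\Big\},
\qquad x\in\{-1,1\}^N,
\end{equation}
where $W$ is a symmetric stochastic matrix with zero diagonal whose nontrivial
eigenvalues lie in $[-\eps,\eps]$. The complete graph has $\eps=1/(N-1)$, and a
random $d$-regular graph has $\eps\approx2/\sqrt d$. Set
\[
\beta_*=\beta_*(\eps):=\frac{\log(1/\eps)}{2\eps}.
\]
Fix $\delta\in(0,1)$, and fix $\eps$ small enough in terms of $\delta$. We prove
three things.
\begin{enumerate}
\item For every such $W$ and every $\beta\le(1-\delta)\beta_*$, including the
critical region, the Metropolis chain with global flips has gap at least
$cN^{-3/2}$ (Theorem \ref{main}).
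\item For some such $W$ the gap is exponentially small in $N$ for every
$\beta\ge(1+\delta)\beta_*$ (Proposition \ref{slow}).
\item If $\beta_0(\delta)\le\beta\le(1-\delta)\beta_*$, the heat-bath dynamics
without flips selects a phase and equilibrates in it in time $O(\log N)$, from
every initial state (Theorem \ref{order}).
\end{enumerate}

Two lines of earlier work are close to these results. The first relies on a
spectral condition. Glauber dynamics mixes quickly when the spectrum of the
interaction has width less than one \cite{BB,EKZ}, and a few outlying eigenvalues
can be treated separately \cite{KLR}. The recent paper \cite{Sym} proves
Poincar\'e inequalities for chains with symmetry moves, among them flipped Glauber
dynamics for a rank one spike with weak noise. On random regular graphs, Kawasaki
dynamics is known to be fast for edge couplings up to a small multiple of
$1/\sqrt d$ \cite{BBD}. In our notation, conditions of this kind ask that
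$\beta\eps$ be below a constant, so that the model is at high temperature in the
directions orthogonal to the magnetization. Here $\beta\eps$ may be almost as
large as $\frac12\log(1/\eps)$, and then the dynamics at fixed magnetization need
not be fast.

The second line treats low temperatures on random regular graphs, for dynamics
started in a ground state, started with a bias towards one, or confined to a phase
\cite{GS,GSS,LS,PS,GSt}. Some of these results reach much lower temperatures than
ours. A bound on the gap, however, must also deal with the worst initial states of
zero magnetization. To our knowledge this had not been done for $\beta\eps\gg1$,
and it is the main new step (Lemma \ref{escape}).

Section \ref{S:strategy} describes the chain and the idea of the proof, and
Section \ref{S:prel} collects some tools. The extremal example is in
Section \ref{S:example}, and the positive results are in Section \ref{S:main}.
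The Appendix contains the proofs.

\section{A general strategy}\label{S:strategy}

Let $x^{(i)}$ be $x$ with the $i$-th spin reversed, and let $K_E$ propose
$x^{(i)}$ with $i$ uniform. Given $p_1,p_2>0$ with $p_1+p_2<1$, we use the proposal
\[
K(x,y)=p_1K_E(x,y)+p_2\one\{y=-x\}+(1-p_1-p_2)\one\{y=x\}.
\]
This is the proposal of \cite{BL} with the permutation moves replaced by holding.
Write $M$ and $M_E$ for the Metropolis chains obtained from $K$ and $K_E$ for the
target \eqref{pi}. The global flip is always accepted.

Call $f$ \emph{even} if $f(-x)=f(x)$ and \emph{odd} if $f(-x)=-f(x)$. Both classes
are preserved by $M$ and $M_E$. Let $\gamma$ be the smallest eigenvalue of $I-M_E$
on even functions of mean zero. On even functions $I-M=p_1(I-M_E)$, and on odd
functions $I-M\ge2p_2$. Moreover $M\ge1-2(p_1+p_2)$. Therefore
\begin{equation}\label{reduce}
\Gap(M)\ge\min\{p_1\gamma,\;2p_2,\;2(1-p_1-p_2)\},
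\end{equation}
and the problem is to bound $\gamma$ from below.

The danger is a trap at zero magnetization. We do not try to describe the possible
traps. We show instead that along any trajectory whose magnetization stays small,
a fraction of roughly $e^{-2\beta\eps}$ of the updates are nearly undecided. If
this fraction is much larger than $\eps$ and $1/\beta$, expansion forces these
updates to percolate in space and time. They then amplify a very small upward
perturbation of the noise until it changes the magnetization. The perturbation can
be taken so small that it hardly changes the law of the trajectory. It follows
that trajectories of small magnetization were unlikely in the first place. The
equation $e^{-2\beta\eps}=\eps$ gives $\beta=\beta_*$.

\section{Preliminaries}\label{S:prel}

\subsection{Spectral gap}
For a reversible chain $P$ with eigenvalues $1>\lambda_1\ge\dots\ge\lambda_{\min}$,
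put $\Gap(P)=1-\max\{\lambda_1,|\lambda_{\min}|\}$. The easy half of Cheeger's
inequality \cite{LP} says that
\begin{equation}\label{cheeger}
\Gap(P)\le\frac2{\pi(A)}\sum_{x\in A,\,y\notin A}\pi(x)P(x,y)
\qquad\text{if }0<\pi(A)\le1/2 .
\end{equation}

\subsection{Expanders}
On $\RE^N$ we use the normalized product $\ip uv=N^{-1}\sum_iu_iv_i$ and norms
$\|u\|_p=(N^{-1}\sum_i|u_i|^p)^{1/p}$. Scalar functions act on vectors
coordinatewise. The \emph{density} of a set $S$ of sites is $|S|/N$, and $\Pi$ is
the matrix with all entries $1/N$.

\begin{definition}
An \emph{$\eps$-expander} is a symmetric matrix $W$ with nonnegative entries, zero
diagonal and row sums one, such that $\|W-\Pi\|_{2\to2}\le\eps$.
\end{definition}

If $S$ has density $s$, the definition gives at once
\begin{equation}\label{mix}
\|W\one_S-s\one\|_2^2\le\eps^2s,\qquad
\|W\one_S\|_2^2\le(s+\eps^2)s,\qquad
\ip{\one_S}{W\one_S}\le(s+\eps)s .
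\end{equation}
The diagonal of $W-\Pi$ shows that $1/N\le\eps$, and so
\begin{equation}\label{entry}
(W\one_S)_i\le s+\eps\sqrt{|S|},\qquad W_{ij}\le2\eps .
\end{equation}
We write $m(x)=\ip x\one$ for the magnetization, $h(x)=\beta Wx$ for the vector of
local fields, and $H(x)=\ip x{Wx}$. Thus $\pi(x)\propto e^{\beta NH(x)/2}$ and
$|H(x)-m(x)^2|\le\eps$.

\subsection{The heat-bath dynamics}
Give each site a Poisson clock of rate one. Each ring carries an independent mark
$\Lambda$ with the logistic density $\ell(u)=e^{-u}/(1+e^{-u})^2$. At a ring of
$i$ at time $t$, the spin at $i$ is set to $+1$ if $\Lambda\le2h_i(X_{t-})$, and
to $-1$ otherwise. The process $X_t$ is reversible for $\pi$. Copies driven by the
same rings and marks preserve the coordinatewise order. We shall use
\begin{equation}\label{logistic}
\tfrac14e^{-|u|}\le\ell(u)\le\min(\tfrac14,e^{-|u|}),\qquad
|(\log\ell)'|\le1,\qquad|(\log\ell)''|\le\tfrac12 .
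\end{equation}
The generator $\mathcal L$ satisfies
\begin{equation}\label{gen}
\mathcal Lm=\ip{\tanh h}\one-m,\qquad \mathcal LH=2\ip{Wx}{\tanh h}-2H .
\end{equation}
Each flip rate is at most the corresponding Metropolis acceptance probability.
Hence, by comparison of Dirichlet forms, $\gamma\ge\gamma_{\mathcal L}/N$, where
$\gamma_{\mathcal L}$ is the smallest eigenvalue of $-\mathcal L$ on even
functions of mean zero.

The following fact will be used several times.
\begin{itemize}
\item[(F)] Let an adapted process change only at rings, by at most $4/N$ each
time. After subtracting its initial value and its integrated drift, one gets a
martingale with second moment at most $16t/N$. By Doob's inequality, the supremum
of its absolute value over $t\le C\log N$ tends to $0$ in probability, for each
fixed $C$.
\end{itemize}
It applies to $m(X_t)$, to $H(X_t)$, and to the density of any set that changes by
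at most one site per ring.

\section{Warming up example}\label{S:example}

Let $W'$ be an $\eps^2$-expander on $N/2$ sites. It may come from a complete
graph, or from a random regular graph whose degree depends only on $\eps$
\cite{Fr}. Put
\begin{equation}\label{twoblock}
W=Q\otimes W',\qquad
Q=\frac12\begin{pmatrix}1+\eps&1-\eps\\1-\eps&1+\eps\end{pmatrix}.
\end{equation}
The eigenvalues of $Q$ are $1$ and $\eps$, so $W$ is an $\eps$-expander made of
two blocks. Let $x^*$ equal $+1$ on one block and $-1$ on the other. Since
$Wx^*=\eps x^*$, every spin of $x^*$ is held by a field $\beta\eps$. A small
change of the magnetization is multiplied in one round of updates by
$\beta/\cosh^2(\beta\eps)\approx4\beta e^{-2\beta\eps}$. One therefore expects
$x^*$ to become a trap near $\beta=\beta_*$, and the global flip only exchanges it
with the trap $-x^*$.

\begin{proposition}\label{slow}
Let $\delta\in(0,1)$ and let $\eps$ be small enough in terms of $\delta$. For $W$
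as in \eqref{twoblock} and every $\beta\ge(1+\delta)\beta_*$,
\[
\Gap(M)\le18\cdot3^{-\delta\eps N/80}.
\]
\end{proposition}

The next section shows that, to first order, no $\eps$-expander does worse.

\section{The Ising model on an expander}\label{S:main}

\subsection{Bounded inverse temperatures}

\begin{proposition}\label{bounded}
For every $\beta_0\ge1$ there are $\eps_1,c>0$ such that $\gamma\ge cN^{-3/2}$ for
every $\eps_1$-expander on $N$ sites and every $0<\beta\le\beta_0$.
\end{proposition}

The proof starts from a Gaussian decomposition, as in \cite{BB,KLR}. This leaves
one real variable, which takes the place of the birth and death chain of
\cite{BL}. To see that its law is unimodal on the half line, also in the critical
region, we control four derivatives of a free energy. We do so by differentiating
a Langevin flow, in the spirit of \cite{HS}.

\subsection{Large inverse temperatures}
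In this subsection $\delta\in(0,1)$ is fixed, $\beta_0=\beta_0(\delta)$ is
sufficiently large, and then $\eps_0=\eps_0(\delta)$ is sufficiently small. We
assume that
\begin{equation}\label{range}
W\text{ is an $\eps$-expander},\qquad\eps\le\eps_0,\qquad
\beta_0\le\beta\le(1-\delta)\beta_*(\eps).
\end{equation}
The symbol $o(1)$ refers to $N\to\infty$ with $\delta$ and $\eps$ fixed. It is
uniform in $W$, in $\beta$ and in the initial state. ``With high probability''
means with probability $1-o(1)$. We set $L=4/\delta$ and $\alpha=2^{-22}$.

The central lemma says that no initial state keeps the magnetization small.

\begin{lemma}\label{escape}
Assume \eqref{range}. From any initial state, with high probability
$|m(X_t)|>4\eps$ for some $t\le(\lceil\log_2N\rceil+2)L$.
\end{lemma}

Its last step compares the process with slightly perturbed copies, a device used
for lower bounds on fluctuations in \cite{Ch}. Once there is a bias, it grows by
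the usual expander argument for majority dynamics (see \cite{MNT}).

\begin{lemma}\label{growth}
Assume \eqref{range} and fix $C>0$. If $m(X_0)>4\eps$, then with high probability
$m(X_t)\ge1-\alpha$ for all $t\in[1/\eps,C\log N]$.
\end{lemma}

It remains to equilibrate inside the phase. Statements of this type are known for
random regular graphs \cite{GSS,LS,PS}, and the idea of dominating the minus spins
by a simpler process appears in \cite{GSS}. We need a version that uses only the
spectrum.

\begin{lemma}\label{couple}
Assume \eqref{range}. Let $m(X_0)\ge1-\alpha$, and let $Y_t$ be driven by the same
rings and marks from $Y_0=\one$. Then with high probability $X_t=Y_t$ at
$t=5\log N$.
\end{lemma}

Together the three lemmas give phase ordering from an arbitrary start.

\begin{theorem}\label{order}
Assume \eqref{range}, and let $T=(2L+6)\log N$. From any initial state,
$|m(X_T)|\ge1-\alpha$ with high probability, and
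\[
\big\|\tfrac12\big(\mathrm{Law}(X_T)+\mathrm{Law}(-X_T)\big)-\pi\big\|_{TV}=o(1).
\]
\end{theorem}

\subsection{The spectral gap}
We can now state the main result.

\begin{theorem}\label{main}
For every $\delta\in(0,1)$ there are $\beta_0,\eps_0>0$ with the following
property. For each $\eps\le\eps_0$ there is $c=c(\delta,\eps,p_1,p_2)>0$ such that
\[
\Gap(M)\ge cN^{-3/2}
\]
for every $N$, every $\eps$-expander on $N$ sites, and every
$0<\beta\le(1-\delta)\beta_*(\eps)$. If in addition $\beta\ge\beta_0$, then
$\Gap(M)\ge c/(N\log N)$.
\end{theorem}

Since $\beta_*(\eps)\to\infty$ as $\eps\to0$, the gap is polynomial at every fixed
$\beta$ along any sequence of regular graphs with $\|W-\Pi\|_{2\to2}\to0$. The
complete graphs form one such sequence.

By Friedman's theorem \cite{Fr}, for fixed $d\ge3$ the normalized adjacency matrix
of a random $d$-regular graph is a $(2/\sqrt d)$-expander with probability tending
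to one. The coupling on each edge is $J=\beta/d$, so we obtain the following.

\begin{corollary}\label{rrg}
Let $\kappa<1/8$ and fix $d\ge d_0(\kappa)$. With probability tending to one, a
random $d$-regular graph on $N$ vertices satisfies $\Gap(M)\ge cN^{-3/2}$ for all
edge couplings $0<J\le\kappa\log d/\sqrt d$, where $c=c(\kappa,d,p_1,p_2)>0$.
\end{corollary}

For comparison, the uniqueness threshold of the $d$-regular tree is $J\sim1/d$,
and its reconstruction threshold is $J\sim1/\sqrt d$.

\begin{remark}\rm
The exponent $3/2$ cannot be lowered. In the critical mean field model
$N^{-3/4}|\sum_ix_i|$ has a nondegenerate limit law \cite{EN}, while
$|\sum_ix_i|$ changes by at most $2$ in a step of $M$. This test function gives
$\Gap(M)=O(N^{-3/2})$.
\end{remark}

\begin{remark}\rm
The threshold $\beta_*$ is sharp for the class of all $\eps$-expanders, as
$\eps\to0$. We do not prove slow mixing on random regular graphs at any
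temperature, and we do not claim that the constant $1/8$ in Corollary \ref{rrg} is
optimal.
\end{remark}

\appendix

\section{The Poincar\'e inequality on a half line}

We record a standard form of Hardy's inequality.

\begin{lemma}\label{hardy}
Let $w$ be positive and integrable on $[0,\infty)$, and let $y_*\ge0$. Suppose
that $\int_y^\infty w\le\kappa w(y)$ for $y\ge y_*$, and that
$\int_0^yw\le\kappa w(y)$ for $y\le y_*$. Then every bounded smooth $g$ satisfies
\[
\int_0^\infty(g-g(y_*))^2w\le4\kappa^2\int_0^\infty(g')^2w .
\]
\end{lemma}

\begin{proof}
Put $G=g-g(y_*)$. Write $G(y)^2=\int_{y_*}^y2GG'$ and apply Fubini's theorem on
each side of $y_*$. This gives $\int G^2w\le2\kappa\int|GG'|w$, and the
Cauchy--Schwarz inequality concludes.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{slow}]
Let $S=S(x)$ be the set where $x$ differs from $x^*$, let $s$ be its density, and
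put $s_0=\delta\eps/40$. Suppose that $s_0/2\le s\le s_0$. Let $\Pi'$ be the
averaging matrix on $N/2$ sites. The entries of $(Q\otimes\Pi')\one_S$ are at most
$2s$, and $Q\otimes(W'-\Pi')$ has norm at most $\eps^2$. Hence
$(W\one_S)_i\le2s+\delta\eps/10$ outside a set of density at most
$100\eps^2s/\delta^2$. Outside that set,
\[
x_i^*(Wx)_i\ge\eps-2(W\one_S)_i\ge(1-\delta/3)\eps ,
\]
so a heat-bath update of $i$ gives $-x_i^*$ with probability at most
$e^{-2\beta\eps(1-\delta/3)}\le\eps^{1+\delta/3}$. For small $\eps$, the sum of
these probabilities over all sites is at most
$N(\eps^{1+\delta/3}+100\eps^2s/\delta^2)\le|S|/4$.

Thus $|S|$ increases at rate at most $|S|/4$ and decreases at rate at least
$3|S|/4$. By reversibility, $\pi(|S|=k+1)\le\pi(|S|=k)/3$ whenever $k$ and $k+1$
lie in $[s_0N/2,s_0N]$. With $B=\{x:|S(x)|\le s_0N\}$ we get
\[
\pi(|S|=\lfloor s_0N\rfloor)\le9\cdot3^{-s_0N/2}\,\pi(B).
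\]

Let $A=B\cup(-B)$. On $A$ we have $H\le4s_0^2+\eps<1/2$. The bijection
$x\mapsto(x_ix_i^*)_i$ sends $A$ into $\{H\ge(1-2s_0)^2-\eps\}\subset\{H>1/2\}$.
Hence $\pi(A)\le1/2$. The global flip preserves $A$, so $M$ can leave $A$ only
from the states $\pm x$ with $|S(x)|=\lfloor s_0N\rfloor$. Now apply
\eqref{cheeger}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bounded}]
Write $\eps=\eps_1$. The positive constants $c,c_0,C$ depend only on $\beta_0$.
The matrix $\Gamma=\beta(W-\Pi)+\beta_0\eps I$ is positive semidefinite. Since
$\|W-\Pi\|_{\infty\to\infty}\le2$, the Riesz--Thorin theorem gives
\[
\|\Gamma\|_{p\to p}\le\eta:=3\beta_0\eps^{1/3}\qquad(2\le p\le6).
\]
We take $\eps$ so small that $\eta\le1/2$. Consider the law of
$(x,y,z)\in\{-1,1\}^N\times\RE\times\RE^N$ with density proportional to
\[
\exp\Big\{-\frac{Ny^2}{2\beta}-\frac12\sum_iz_i^2+\sum_i\phi_ix_i\Big\},
\qquad\phi=y\one+\Gamma^{1/2}z .
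\]
The marginal of $x$ is $\pi$. Given $(y,z)$, the spins are independent with fields
$\phi$. Given $y$, the potential of $z$ has Hessian at least $I-\Gamma\ge I/2$.
The density of $y$ is proportional to $e^{-NU(y)}$, where
\[
U(y)=\frac{y^2}{2\beta}-F(y),\qquad
F(y)=\frac1N\log\sum_x\exp\Big\{y\sum_ix_i+\frac12x^{T}\Gamma x\Big\}.
\]
The function $F$ is smooth and even, and $F'(y)=\E[\ip{\tanh\phi}\one\mid y]$.

\emph{Step 1: derivatives of $F$.} Write $\theta=\tanh$. We claim that
\begin{equation}\label{deriv}
\sup_y|F^{(k+1)}(y)-\theta^{(k)}(y)|\le C\sqrt\eta\qquad(k=0,1,2,3).
\end{equation}
Fix $y$ and run the Langevin equation
$dz_t=(-z_t+\Gamma^{1/2}\theta(\phi_t))\,dt+\sqrt2\,dB_t$ from $z_0=0$. By uniform
convexity, $z_t$ converges in law to $z$ given $y$. In terms of $\phi$ the
equation reads
\[
\phi=y\one+\xi+\mathcal G\theta(\phi),\qquad
(\mathcal Gu)_t:=\int_0^te^{-(t-s)}\Gamma u_s\,ds .
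\]
Here $\xi$ is a centred Gaussian process that does not depend on $y$, and $\xi_t$
has covariance at most $\Gamma$. The operator $\mathcal G$ has norm at most $\eta$
for $\sup_t\|\cdot\|_p$ when $2\le p\le6$. In particular
$\E\|\phi_t-y\one\|_2\le\sqrt\eta+\eta$. Differentiating in $y$ along each path,
\begin{align*}
\phi'&=\one+\mathcal G[\theta'(\phi)\phi'],\qquad
\phi''=\mathcal G[\theta'(\phi)\phi''+\theta''(\phi)(\phi')^2],\\
\phi'''&=\mathcal G[\theta'(\phi)\phi'''+3\theta''(\phi)\phi'\phi''
+\theta'''(\phi)(\phi')^3].
\end{align*}
All derivatives of $\theta$ are bounded, and $|\theta'|\le1$. By H\"older's
inequality these equations give in turn, uniformly in $t$ and $y$,
\[
\|\phi'_t-\one\|_6\le C\eta,\qquad\|\phi''_t\|_3\le C\eta,\qquad
\|\phi'''_t\|_2\le C\eta .
\]
By the chain rule, for $k\le3$ the $k$-th derivative of
$y\mapsto\E\ip{\theta(\phi_t)}\one$ is within $C\sqrt\eta$ of $\theta^{(k)}(y)$.
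As $t\to\infty$ this function converges pointwise and boundedly to $F'$. The
bounds pass to the limit in the sense of distributions, and \eqref{deriv} follows.

\emph{Step 2: the law of $y$.} On $[0,\beta_0+2]$ we have $\theta''(s)\le-c_0s$.
Since $F'''(0)=\theta''(0)=0$, the case $k=3$ of \eqref{deriv} gives
$F'''(s)\le-c_0s/2$ on that interval, once $\eps$ is small. Hence
\[
\Big(\frac{U'(y)}y\Big)'=-\frac1{y^2}\int_0^ysF'''(s)\,ds\ge cy
\qquad(0<y\le\beta_0+2).
\]
Also $U'(y)\ge y/\beta-1$, because $|F'|\le1$. So there is $y_*\in[0,\beta]$ such
that $U$ decreases on $[0,y_*]$ and increases afterwards. Moreover
$|U'(y)|\ge cy|y^2-y_*^2|$ on $[0,\beta_0+2]$, and $U'\ge1/\beta_0$ beyond. It
follows that
\begin{align*}
U'(s)&\ge c\min\{(s-y)^3,1\}&&(y_*\le y\le s),\\
U(s)-U(y)&\ge c(y-s)^4&&(0\le s\le y\le y_*).
\end{align*}
Thus Lemma \ref{hardy} applies to $w=e^{-NU}$ with $\kappa=CN^{-1/4}$.

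\emph{Step 3: variance decomposition.} Let $f(x)$ be even. Then
$g(y)=\E[f\mid y]$ is even, and $g'(y)=\Cov(f,\sum_ix_i\mid y)$. By \eqref{deriv},
$\Var(\sum_ix_i\mid y)=NF''(y)\le2N$. Lemma \ref{hardy} gives
$\Var g\le C\sqrt N\,\E\Var(f\mid y)$, and therefore
\[
\Var_\pi f\le C\sqrt N\,\E\Var(f\mid y).
\]
A law whose potential has Hessian at least $I/2$ satisfies the Poincar\'e
inequality with constant $2$ \cite{BrL}. Using this for $z$, and then Bessel's
inequality for the independent spins,
\[
\Var\big(\E[f\mid y,z]\,\big|\,y\big)
\le2\eta\,\E\Big[\sum_i\Cov(f,x_i\mid y,z)^2\,\Big|\,y\Big]
\le\E\big[\Var(f\mid y,z)\,\big|\,y\big].
\]
The Efron--Stein inequality bounds $\E\Var(f\mid y,z)$ by
$\sum_i\E(f(x)-f(x^{(i)}))^2$. Every acceptance probability of $M_E$ is at least
$e^{-2\beta_0}$. Altogether $\Var_\pi f\le CN^{3/2}\,\E_\pi[f(I-M_E)f]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{escape}]
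Let $n=\lceil\log_2N\rceil$ and $I_k=[kL,(k+1)L)$. Let $\mathcal A$ be the event
that $|m(X_t)|\le4\eps$ for all $t\le(n+2)L$. We must show that
$\PP(\mathcal A)=o(1)$. Put
\[
\rho=\exp\{-2L-4-2(1+\delta)\beta\eps\}.
\]
If $\beta\eps\le1$, then $\rho\beta\ge e^{-2L-8}\beta_0$. In every case
\eqref{range} gives $\rho/\eps\ge e^{-2L-4}\eps^{-\delta^2}$. By the choice of
$\beta_0$ and $\eps_0$ we may therefore assume that
\begin{equation}\label{rho}
\rho\min(\beta,1/\eps)\ge400 .
\end{equation}

\emph{Step 1: many updates are nearly undecided.} Call a ring of $i$ at time $t$
\emph{soft} if its \emph{excess} $\Lambda-2h_i(X_{t-})$ lies in $(0,1]$. A soft
ring sets the spin to $-1$. Let $U_k$ be the set of sites whose last ring before
time $(k+2)L$ falls in $I_k$ and is soft. We claim that, outside an event of
probability $o(1)$, the event $\mathcal A$ implies
\begin{equation}\label{many}
|U_k|\ge2\rho N\qquad(0\le k\le n).
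\end{equation}

On $\mathcal A$ we have $-\eps\le H(X_t)\le\eps+16\eps^2$. Write $h=h(X_t)$. By
\eqref{gen} and (F), for all $k\le n$,
\[
\int_{I_k}\ip{WX_t}{\tanh h}\,dt\le L(\eps+16\eps^2)+\tfrac32\eps+o(1)
\le(1+\delta)L\eps ,
\]
where we used $\delta L=4$ and $\eps\le\delta/32$. Since $|u|\le u\tanh u+1$, the
average of $|h_i|$ over sites and over $I_k$ is at most $(1+\delta)\beta\eps+1$.
By \eqref{logistic}, a ring of $i$ at time $t$ is soft with conditional
probability $\sigma_i(t)\ge\frac14e^{-2|h_i|-1}$. Jensen's inequality and $L\ge4$
give
\[
\int_{I_k}\ip{\sigma(t)}\one\,dt\ge e^{-3-2(1+\delta)\beta\eps}=e^{2L+1}\rho .
\]
Let $u(t)$ be the density of the sites whose last ring up to time $t$ falls in
$I_k$ and is soft. Its drift is $\ip{\sigma(t)}\one-u(t)$ on $I_k$ and $-u(t)$ on
$I_{k+1}$. Consequently
\[
|U_k|/N=\int_{I_k}e^{t-(k+2)L}\ip{\sigma(t)}\one\,dt+\zeta_k,
\qquad\E\zeta_k^2\le2L/N .
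\]
The integral is at least $e\rho$. Chebyshev's inequality and a union bound over
$k$ prove \eqref{many}.

\emph{Step 2: removing dead ends.} Suppose that \eqref{many} holds. Define,
backwards in time,
\[
G_n=U_n,\qquad G_k=\{i\in U_k:(W\one_{G_{k+1}})_i\ge\rho/2\}.
\]
If $G_{k+1}$ has density $g\ge\rho$, then by \eqref{mix} the sites with
$(W\one_{G_{k+1}})_i<g/2$ have density at most $4\eps^2/g\le\rho$. By induction,
every $G_k$ has density at least $\rho$.

\emph{Step 3: a small perturbation spreads.} Fix an integer $j\ge1$ and put
$\eta=jN^{-2/3}$. Let $Y$ have the same initial state and rings as $X$, with every
mark in $I_0$ lowered by $\eta$ and the other marks unchanged. Then $Y_t\ge X_t$
for all $t$. Let $\mathcal A_j$ be the event $\mathcal A$ for the process $Y$. We
show that
\begin{equation}\label{disjoint}
\PP(\mathcal A\cap\mathcal A_j)=o(1).
\end{equation}

Condition on the ring times up to time $(n+2)L$ and, for each ring, on which of
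the intervals $(-\infty,0]$, $(0,1]$, $(1,\infty)$ contains its excess. These data
determine $X$, the event $\mathcal A$ and the sets $U_k$ and $G_k$. Given the ring
times, prescribing the data amounts to restricting each mark to a fixed interval.
So the excesses of the soft rings are conditionally independent. By
\eqref{logistic}, each has conditional density at least $1/e$ on $(0,1]$. Assume
that the data satisfy $\mathcal A$ and \eqref{many}.

For $i\in G_k$, let $\chi_{i,k}$ be the excess of the last ring of $i$ in $I_k$.
Define
\[
A_0=\{i\in G_0:\chi_{i,0}\le\eta\},\qquad
A_{k+1}=\{i\in G_{k+1}:\chi_{i,k+1}\le4\beta(W\one_{A_k})_i\}.
\]
Throughout $I_{k+1}$, the sites of $A_k$ have spin $-1$ in $X$ and $+1$ in $Y$.
This is clear for $k=0$. If it holds for $k$, then
$2h(Y_t)\ge2h(X_t)+4\beta W\one_{A_k}$ on $I_{k+1}$, and so it holds for $k+1$.

Suppose that $A_k$ has density $a\le4\eps$, and put $v=W\one_{A_k}$. Given
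$A_0,\dots,A_k$, the sites $i\in G_{k+1}$ join $A_{k+1}$ independently, with
probabilities at least
\[
\frac1e\min(1,4\beta v_i)\ge\frac{\min(\beta,1/\eps)}{8e}\,\min(v_i,8\eps).
\]
We have $(v_i-8\eps)_+\le(v_i-a-4\eps)_+\le(v_i-a)^2/(16\eps)$. Since
$A_k\subset G_k$, this and \eqref{mix} give
\[
\ip{\one_{G_{k+1}}}{\min(v,8\eps)}
\ge\ip{\one_{A_k}}{W\one_{G_{k+1}}}-\frac{\eps a}{16}
\ge\Big(\frac\rho2-\frac\eps{16}\Big)a\ge\frac{\rho a}4 .
\]
By \eqref{rho}, the conditional mean of $|A_{k+1}|$ is at least $4|A_k|$. By
Chernoff's bound, $|A_{k+1}|\ge2|A_k|$ except with probability $e^{-|A_k|/2}$.

The mean of $|A_0|$ is at least $\rho N^{1/3}/e$, so $|A_0|\ge N^{1/4}$ with high
probability. Hence, with high probability, the sets keep doubling until some $A_k$
with $k\le n$ has density greater than $4\eps$. On $I_{k+1}$ we then have
$m(Y_t)>m(X_t)+8\eps\ge4\eps$. This proves \eqref{disjoint}.

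\emph{Step 4: conclusion.} There are on average $NL$ rings in $I_0$. By
\eqref{logistic}, lowering their marks by $\eta$ changes the law of the whole
noise by a relative entropy of at most $NL\eta^2/4=o(1)$, and hence by $o(1)$ in
total variation. So for fixed $j<l$,
\[
\PP(\mathcal A_j)=\PP(\mathcal A)+o(1),\qquad
\PP(\mathcal A_j\cap\mathcal A_l)=\PP(\mathcal A\cap\mathcal A_{l-j})+o(1)=o(1).
\]
Bonferroni's inequality for $\mathcal A_1,\dots,\mathcal A_r$ gives
$r\,\PP(\mathcal A)\le1+o(1)$ for every fixed $r$. Thus $\PP(\mathcal A)=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{growth}]
For $m>0$ and real $w$,
\[
\tanh\beta(m+w)\ge(1-2|w|/m)\tanh\beta m .
\]
For $w\ge-m$ this follows from monotonicity and concavity. For $w<-m$ it follows
from $\tanh(u\beta m)\le\max(1,u)\tanh\beta m$ with $u=|w|/m-1$. Now
$Wx=m(x)\one+w$ with $\|w\|_1\le\|w\|_2\le\eps$. So \eqref{gen} gives
\[
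\mathcal Lm\ge(1-2\eps/m)\tanh\beta m-m .
\]
On $[3\eps,1/10]$ the right side is at least $m$, because $\tanh\beta m\ge6m$
there when $\beta\ge7$. On $[1/10,1-\alpha/2]$ it is at least
$(1-20\eps)\tanh(\beta_0/10)-1+\alpha/2\ge3\eps$.

Thus the drift is at least $3\eps$ on $[3\eps,1-\alpha/2]$. By (F), with high
probability $m(X_t)-m(X_s)\ge3\eps(t-s)-o(1)$ whenever $t\le C\log N$ and $m$
stays in this interval during $[s,t)$. The jumps have size $2/N$. So $m$ never
falls to $3\eps$, it passes $1-\alpha/2$ before time $1/\eps$, and afterwards it
stays above $1-\alpha/2-o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{couple}]
Put $b=2^{-11}$ and $q=\PP(\Lambda>\beta)\le e^{-\beta}$. We may assume that
$\eps\le\alpha$, that $q\le\alpha/4$, and that $\beta\le\eps^{-3/2}$. Let $S_t$ be
the set of minus spins of $X_t$.

Define a set $R_t$, driven by the same rings and marks, as follows. Start from
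$R_0=\emptyset$. Call $i$ \emph{crowded} if $(W\one_{R})_i>1/8$. After a ring of
$i$, this site belongs to $R$ if and only if $\Lambda>\beta$ or $i$ was crowded.
Let $\tau$ be the first time at which $|R_t|>\alpha N$.

\emph{Step 1: $R$ stays small and comes to contain $S$.} By \eqref{mix}, if a set
$B$ has density $s\le\alpha$, then $\{i:(W\one_B)_i>1/8\}$ has density at most
$64(s+\eps^2)s\le s/4$. So when $R$ has density $s\in[\alpha/2,\alpha]$, the drift
of that density is at most $q-3s/4<0$. By (F), $\tau>5\log N$ with high
probability.

Let $D_t=S_t\setminus R_t$. Suppose that $i\in D$ after a ring of $i$. Then
$2h_i<\Lambda\le\beta$, which forces $(W\one_S)_i>1/4$, and $i$ was not crowded.
So $(W\one_D)_i>1/8$ just before the ring. Hence $|D|$ has drift at most $-3|D|/4$
as long as $|D|\le\alpha N$, and $D$ remains empty once it is empty. Since
$|D_0|\le\alpha N/2$, (F) shows that with high probability $|D|$ stays below
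$\alpha N$ up to time $t_1=2\log N$. The expectation of $|D_{t_1}|$ on that event
is at most $Ne^{-3t_1/4}=o(1)$. So with high probability $S_t\subset R_t$ for all
$t\ge t_1$.

\emph{Step 2: $R$ is locally sparse.} Let $B'$ be a set with
$(W\one_{B'})_i\le1/32$, and let $1\le r\le1/(64\eps)$. If $i$ is crowded, then
row $i$ of $W$ gives weight more than $3/32$ to $R\setminus B'$. By \eqref{entry},
weight at least $1/16$ remains after any $r$ sites are removed. Therefore
\begin{equation}\label{witness}
\one\{i\text{ crowded}\}\le16^r\sum_{\substack{j_1,\dots,j_r\notin B'\\
\text{distinct}}}W_{ij_1}\cdots W_{ij_r}\,\one\{j_1,\dots,j_r\in R\}.
\end{equation}
The products $W_{ij_1}\cdots W_{ij_r}$ sum to at most one.

Set $u_t(B)=b^{-|B|}\PP(B\subset R_t,\,t<\tau)$ and $\bar u_t=\max_Bu_t(B)$. We
claim that $\bar u_t\le1$. Only sets of size $k\le\alpha N$ matter. For such a set
$B$, the forward equation gives
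\[
\frac d{dt}u_t(B)\le\sum_{l\in B}\Big[-u_t(B)+\frac qb\bar u_t
+b^{-k}\PP\big(B\setminus\{l\}\subset R_t,\ l\text{ crowded},\ t<\tau\big)\Big].
\]
By \eqref{mix}, at most $128\alpha k$ sites $l\in B$ have $(W\one_B)_l>1/64$. For
these sites the last term is at most $\bar u_t/b$. For the others,
\eqref{witness} with $B'=B$ and $r=2$ bounds it by $256b\,\bar u_t$. Since
$(q+128\alpha)/b+256b\le1/4$,
\begin{equation}\label{hier}
\frac d{dt}u_t(B)\le k\big(-u_t(B)+\bar u_t/4\big).
\end{equation}
Now $u_t(\emptyset)\le1$, and $u_0(B)=0$ for $B\ne\emptyset$. By \eqref{hier},
$u_t(B)$ cannot increase at a nonempty maximizing set. This proves the claim.

\emph{Step 3: disagreements die out.} Let $A_t$ be the set where $X_t$ and $Y_t$
differ. For $t\ge t_1$ and $i\notin B$, put
\[
v_t(i,B)=b^{-|B|}\PP\big(i\in A_t,\ B\subset R_t,\ D_{t_1}=\emptyset,\ t<\tau\big),
\qquad\bar v_t=\max_{i,B}v_t(i,B).
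\]
By Step 2, $\bar v_{t_1}\le1$. Fix $i$ and $B$ with $k=|B|\le\alpha N$. We bound
the contributions to the derivative of $v_t(i,B)$. Rings outside $B\cup\{i\}$ can
only decrease it. Rings in $B$ contribute at most $k(-v_t(i,B)+\bar v_t/4)$. This
is the computation that gave \eqref{hier}, now with $B'=B\cup\{i\}$, which is
allowed because $1/64+2\eps\le1/32$.

A ring of $i$ leaves a disagreement if and only if its mark lies in
$(2h_i(X),2h_i(Y)]$, an interval of length $4\beta(W\one_A)_i$. If $i$ is not
crowded, then $S\subset R$ gives $2h_i(X)\ge\beta$. By \eqref{logistic}, the
probability of a disagreement is at most
\[
\sum_jW_{ij}\one\{j\in A\}\,\big(4\beta e^{-\beta}+\beta\one\{i\text{ crowded}\}\big).
\]
The rings of $i$ thus contribute $-v_t(i,B)$ and two further terms. Comparing with
$v_t(j,B\setminus\{j\})$, the first term is at most
$4\beta e^{-\beta}\bar v_t/b\le\bar v_t/8$. For the second there are two cases.
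\begin{itemize}
\item If $(W\one_B)_i\le1/64$, apply \eqref{witness} with $B'=B\cup\{j\}$ and
$r=\lfloor1/(64\eps)\rfloor$. For small $\eps$, the term is at most
$\beta(16b)^r\bar v_t/b\le\bar v_t/8$.
\item If $(W\one_B)_i>1/64$, then \eqref{entry} gives $k\ge(128\eps)^{-2}$. Since
$\beta\le\eps^{-3/2}$, for small $\eps$ the term is at most
$\beta\bar v_t/b\le k\bar v_t/4$.
\end{itemize}
Adding the contributions,
\[
\frac d{dt}v_t(i,B)\le(k+1)\big(-v_t(i,B)+\bar v_t/2\big).
\]
At a maximizing pair the right side is at most $-\bar v_t/2$. Hence
$\bar v_t\le e^{-(t-t_1)/2}$. Take $B=\emptyset$ and $t=5\log N$, sum over $i$,
and use Step 1. We obtain $\PP(A_t\ne\emptyset)\le N^{-1/2}+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
Put $T'=T-5\log N$. For large $N$ we have $T'\ge(\lceil\log_2N\rceil+2)L+1/\eps$.
Use Lemmas \ref{escape} and \ref{growth}, the strong Markov property and the
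symmetry $x\to-x$. They show that, with high probability, $|m|\ge1-\alpha$ at both
times $T'$ and $T$.

Let $P_t=e^{t\mathcal L}$, and let $f$ be even with values in $[0,1]$. Then $P_tf$
is even. By Lemma \ref{couple}, $P_{5\log N}f(x)=P_{5\log N}f(\one)+o(1)$ whenever
$|m(x)|\ge1-\alpha$. The Markov property at time $T'$ now gives, uniformly in $f$,
\begin{equation}\label{osc}
\max P_Tf-\min P_Tf=o(1).
\end{equation}
Since $\E_\pi P_Tf=\E_\pi f$, we have $P_Tf=\E_\pi f+o(1)$ everywhere. The total
variation distance between two measures invariant under $x\to-x$ is attained on an
even indicator function, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\beta_0$ and $\eps_0$ as in \eqref{range}. Decrease $\eps_0$, if necessary,
so that it is at most the constant $\eps_1$ of Proposition \ref{bounded}. For
$\beta\le\beta_0$, that proposition gives $\gamma\ge cN^{-3/2}$.

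For $\beta_0\le\beta\le(1-\delta)\beta_*$, apply \eqref{osc} to an even
eigenfunction of $-\mathcal L$ with eigenvalue $\gamma_{\mathcal L}$, shifted and
rescaled to have minimum $0$ and maximum $1$. This gives
$e^{-\gamma_{\mathcal L}T}=o(1)$. So $\gamma\ge\gamma_{\mathcal L}/N\ge1/(NT)$ for
$N\ge N_0(\delta,\eps)$. For $N<N_0$, the values of $\pi$ and the acceptance
probabilities are bounded below in terms of $\eps$ and $N_0$, and so is $\gamma$.
Both assertions now follow from \eqref{reduce}.
\end{proof}

\end{document}
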